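\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OLS}{\mathrm{OLS}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A sharp sparsity threshold for the efficiency gain from complete mediation with many exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When exposures act on an outcome only through measured mediators, using the mediators lowers the variance of the estimated effects. With $n$ subjects and $p\ge n$ mediators, $s$ of which affect the outcome, Zhou, Wang and Zhao obtained this gain for a fixed number of exposures when $s\log p=o(n^{1/2})$. We determine how far this condition can be relaxed when the number $q$ of exposures grows and accuracy is averaged over exposures. We assume sub-Gaussian data, well-conditioned mediators, a weakly sparse regression of exposures on mediators, $s\log p=o(n)$, $q$ at most polynomial in $p$ and, for the lower bounds, $s\le p^{c_0}$ with $c_0<1/2$. Their asymptotic expansion is then uniformly attainable if and only if the leading $(s\log p)^2/n$ principal components of the exposures carry a vanishing share of their variance. If the exposure correlation matrix has bounded eigenvalues, this reads $s\log p=o\{(nq)^{1/2}\}$. A polynomial-time estimator succeeds on the whole range, using a lasso that overweights the moment conditions implied by complete mediation. Pooling matters even for independent exposures: once $s\log p$ is of larger order than both $n^{1/2}$ and $q$, no procedure that treats them one at a time improves uniformly on least squares.
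\end{abstract}

\section{\label{sec:intro}Introduction}

In genomics it is often reasonable to assume that an exposure, such as a noncoding variant, reaches a phenotype only by changing gene expression. Under this assumption of complete mediation the indirect and total effects coincide, and regressing the outcome on the exposure estimates both. That regression is inefficient, because the mediators allow part of the noise in the outcome to be removed \citep{kenny2014,zhao2014}. \citet{zhou2020} showed that the gain survives when the number $p$ of mediators exceeds the sample size $n$. Their theory has a fixed number $q$ of exposures, and requires the number $s$ of mediators affecting the outcome to satisfy $s\log p=o(n^{1/2})$. Their application, however, scans variants across the genome, one at a time, with the same mediators and the same outcome.

The sparsity condition comes from the debiased lasso \citep{javanmard2014,vandegeer2014,zhang2014}. For a single regression coefficient with unknown design covariance, and $s$ polynomially smaller than $p^{1/2}$, its order cannot be improved \citep{ren2015,cai2017}. Beyond it, \citet{xie2026} found evidence of computational barriers for general linear functionals. Later work on mediation has used partially penalized least squares \citep{guo2023}, allowed arbitrary exposure--mediator coefficients \citep{lin2023}, and studied penalized estimation with many exposures and outcomes \citep{nguyen2026}. \citet{lahiry2026} dispense with sparsity for one exposure when $p$ is proportional to $n$ and the covariance of the mediator errors is known. To our knowledge, none of this work determines when the gain from complete mediation is available for many exposures.

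In this paper we answer that question, with accuracy averaged over exposures. The assumptions are listed in the abstract and stated precisely in Section~\ref{sec:theory}. Put
\[
N=(s\log p)^2/n,
\]
and let $\rho$ be the share of the variance of the exposures carried by their leading $N$ principal components, interpolated linearly when $N$ is not an integer. We obtain three results.

First, the smallest worst-case mean squared departure from the expansion of \citet{zhou2020} is of order $\rho$, up to a vanishing term. The expansion is therefore attainable exactly when $\rho\to0$. For fixed $q$ this is their condition. For exposures whose correlation matrix has bounded eigenvalues it is $s\log p=o\{(nq)^{1/2}\}$. The criterion allows arbitrary correlation between exposures, and allows $q$ to exceed $n$.

Second, whenever $\rho\to0$ the expansion is attained by an estimator computed from two convex programs of polynomial size. Its pilot lasso gives a large weight to the moment conditions that express the absence of direct effects.

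Third, the exposures must be analyzed together. For example, take $q=n^{1/2}$ independent exposures and $p=n^2$. The full gain is available for $s\log p=o(n^{3/4})$. Yet every method that handles each exposure separately loses all of it, in the worst case, once $s\log p/n^{1/2}\to\infty$.

\section{\label{sec:proposed}Proposed methods}

\subsection{\label{sec:model}Mediation model and notation}

We observe $n$ independent copies of a centered outcome $Y_i$, mediators $G_i\in\mathbb R^p$ and exposures $S_i\in\mathbb R^q$. Complete mediation is expressed by
\begin{equation}\label{eq:model}
Y_i=G_i^\top\alpha_0+\epsilon_{1i},
\end{equation}
where $\epsilon_{1i}$ has variance $\sigma_1^2$ and is independent of $(G_i,S_i)$. The arrays $Y$, $G$, $S$ and $\epsilon_1$ have one row per subject. We write $G^{(j)}$ for column $j$ of $G$, and $G^{(J)}$ for the columns in a set $J$. Population second moments are denoted by $\Sigma_{SS}$, $\Sigma_{SG}$ and so on, their sample versions carry hats, and $\Omega=\Sigma_{SG}\Sigma_{GG}^{-1}$. The exposures are scaled so that $\Sigma_{SS}$ has unit diagonal. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms.

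Our target is the vector of indirect effects
\[
\beta_0=A^{-1}\Sigma_{SG}\alpha_0,
\]
in either of two analyses.
\begin{itemize}
\item In the \emph{marginal} analysis, $A=I_q$ and $\hat A$ is the diagonal part of $\hat\Sigma_{SS}$. Then $\beta_{0k}$ is the indirect effect in the model containing exposure $k$ alone, as in an association scan. Put $\epsilon_{2ik}=G_i^\top\alpha_0-S_{ik}\beta_{0k}$.
\item In the \emph{joint} analysis, $A=\Sigma_{SS}$ and $\hat A=\hat\Sigma_{SS}$. Then $\beta_0=\gamma^\top\alpha_0$, where $G_i=\gamma S_i+E_i$ is the regression of the mediators on all exposures. Put $\epsilon_{2ik}=G_i^\top\alpha_0-S_i^\top\beta_0$ for every $k$.
\end{itemize}
Let $\phi_i$ have entries $S_{ik}\epsilon_{2ik}$, and define
\[
\psi_i=A^{-1}(\phi_i+\Omega G_i\epsilon_{1i}),\qquad
\bar\psi=n^{-1}\sum_i\psi_i,\qquad V=\var(\psi_i).
\]
The proof of Theorem~4 of \citet{zhou2020} shows that, for fixed $q$, their estimator equals $\beta_0+\bar\psi+o_P(n^{-1/2})$. They take the error of the mediator regression to be independent of its regressors, in which case
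\begin{equation}\label{eq:V}
V_{kk}=\sigma_{2k}^2(A^{-1})_{kk}+\sigma_1^2(A^{-1}\Omega\Sigma_{GG}\Omega^\top A^{-1})_{kk},
\qquad \sigma_{2k}^2=\var(\epsilon_{2ik}).
\end{equation}
We need \eqref{eq:V} only when estimating $V$. The least squares estimator $\hat A^{-1}S^\top Y/n$ has the larger asymptotic variance
\begin{equation}\label{eq:VOLS}
V_\OLS=V+\sigma_1^2A^{-1}(\Sigma_{SS}-\Omega\Sigma_{GG}\Omega^\top)A^{-1}.
\end{equation}

We judge an estimator $b$ under a law $P$ by its remainder and its risk per exposure,
\[
\Rem(b,P)=\frac nq E_P\|b-\beta_0-\bar\psi\|_2^2,\qquad
\Risk(b,P)=\frac nq E_P\|b-\beta_0\|_2^2 .
\]
A vanishing remainder means that the expansion holds for all but a vanishing fraction of the exposures. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\bigl|\Risk(b,P)^{1/2}-(\tr V/q)^{1/2}\bigr|\le\Rem(b,P)^{1/2}.
\end{equation}

Finally, let $f_k=\min\{1,(N-k+1)_+\}$, so that $\sum_{k\ge1}f_k=N$. For a positive semi-definite matrix $\Sigma$ with decreasing eigenvalues $\lambda_k(\Sigma)$, padded with zeros, set
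\begin{equation}\label{eq:kyfan}
K_N(\Sigma)=\sum_k f_k\lambda_k(\Sigma)=\max\{\tr(\Sigma H):0\preceq H\preceq I,\ \tr H\le N\}.
\end{equation}
The second equality is Ky Fan's maximum principle. We write $\lambda_k=\lambda_k(\Sigma_{SS})$, with orthonormal eigenvectors $v_k$, and define
\[
\rho=K_N(\Sigma_{SS})/q\in(0,1].
\]

\subsection{\label{sec:intuitions}Intuitions}

For a pilot estimate $\hat\alpha$ and an $n\times q$ matrix $U$ that depends only on $(G,S)$, consider
\begin{equation}\label{eq:general}
b(U,\hat\alpha)=n^{-1}\hat A^{-1}\{S^\top Y-U^\top(Y-G\hat\alpha)\}.
\end{equation}
Taking $U=0$ gives least squares. Taking $U=S-G\hat\Omega^\top$, for an estimate $\hat\Omega$ of $\Omega$, gives the estimator of \citet{zhou2020}. Write $\Delta=\hat\alpha-\alpha_0$ and $U^*=S-G\Omega^\top$. Since $\sum_i\phi_i=S^\top G\alpha_0-n\hat A\beta_0$, model \eqref{eq:model} gives the identity
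\begin{equation}\label{eq:decomp}
b(U,\hat\alpha)-\beta_0=\hat A^{-1}A\bar\psi+n^{-1}\hat A^{-1}\{(U^*-U)^\top\epsilon_1+U^\top G\Delta\}.
\end{equation}
The main task is to make $\|U^\top G\Delta\|_2^2=o(nq)$. Bounding each coordinate by $\|U^\top G\|_\infty\|\Delta\|_1$ gives a squared norm of order $q(s\log p)^2$, and hence the condition $s\log p=o(n^{1/2})$.

Under complete mediation this bias can be seen in the data, because $U^\top(Y-G\hat\alpha)=U^\top\epsilon_1-U^\top G\Delta$ and the first term is centered. This suggests adding $\kappa\|U^\top(Y-G\alpha)\|_2^2$ to the loss of the lasso. The question is how large $\kappa$ may be.

For an informal calculation, take independent exposures and $\log p\le q\le n$. The added term changes the noise in the $j$th score of the lasso by $\kappa\epsilon_1^\top UU^\top G^{(j)}$. We can choose $U$ nearly orthogonal to every mediator, with $\|U^\top G^{(j)}\|_2$ of order $(nq)^{1/2}$ and $\|U\|_\op$ of order $n^{1/2}$. Then $\kappa=(nq)^{-1/2}$ leaves the order of the noise unchanged, although it multiplies the loss in the column space of $U$ by about $(n/q)^{1/2}$. The usual prediction bound for the lasso now includes the term $\kappa\|U^\top G\Delta\|_2^2$, and gives
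\[
\|U^\top G\Delta\|_2^2\lesssim (nq)^{1/2}s\log p .
\]
This is $o(nq)$ when $s\log p=o\{(nq)^{1/2}\}$.

Correlated exposures make $\|U^*\|_\op$ too large for this argument. We therefore cap the operator norm of $U$, which amounts to falling back on least squares along the leading $N$ principal components.

\subsection{\label{sec:estimator}Inference for the indirect effects}

Let $s$ be an upper bound on the sparsity of $\alpha_0$, let $L$ be a large constant, and set
\[
\tau^2=\frac{Ln}{N}K_N(\hat\Sigma_{SS}),\quad
\nu^2=Lnq+\tau^2\log p,\quad
\mu^2=Ln\log p,\quad
\kappa=\frac{n^{1/2}}{\tau\nu}.
\]
We first compute the weights
\begin{equation}\label{eq:U}
\hat U=\argmin_U\|S-U\|_F\ \text{ subject to }\
\|U\|_\op\le\tau,\ \ \max_j\|U^\top G^{(j)}\|_2\le\nu,\ \ \|U^\top G\|_\infty\le\mu .
\end{equation}
The feasible set is convex and contains zero. We then compute the pilot estimate
\begin{equation}\label{eq:lasso}
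\hat\alpha\in\argmin_\alpha\bigl\{\|Y-G\alpha\|_2^2+\kappa\|\hat U^\top(Y-G\alpha)\|_2^2+2\mu\|\alpha\|_1\bigr\}.
\end{equation}
Our estimator $\hat b$ is $b(\hat U,\hat\alpha)$ with each coordinate truncated to $[-L,L]$. The truncation serves only to control expectations on rare events. If $\hat A$ is singular we put $\hat b=0$.

To estimate \eqref{eq:V}, let $\hat\sigma_1^2=\|Y-G\hat\alpha\|_2^2/n$. Let $\hat\sigma_{2k}^2$ be the mean square of the $\epsilon_{2ik}$ after substituting $(\hat\alpha,\hat b)$ for $(\alpha_0,\beta_0)$. With $e_k$ the $k$th coordinate vector, set
\[
\hat V_{kk}=\hat\sigma_{2k}^2(\hat A^{-1})_{kk}+\hat\sigma_1^2\|(S-\hat U)\hat A^{-1}e_k\|_2^2/n .
\]

\subsection{\label{sec:connections}Connections to existing work}

The form \eqref{eq:general} and the last constraint in \eqref{eq:U} come from \citet{zhou2020}. Choosing weights to minimize variance under balance constraints is the strategy of \citet{javanmard2014} and \citet{athey2018}, and \citet{mitra2016} developed debiasing for groups of coefficients. That most coordinates of a debiased lasso can be accurate beyond $s\log p=o(n^{1/2})$ was shown by \citet{javanmard2013}, with a well-estimated precision matrix, and by \citet{bellec2023}, with a known one. We assume nothing about $\Sigma_{GG}^{-1}$ beyond eigenvalue bounds.

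The loss in \eqref{eq:lasso} has the form of the $k$-class criterion of \citet{theil1958} and of anchor regression \citep{rothenhausler2021}, with $\hat U$ in the role of the instruments. Anchor regression uses the extra term to protect predictions against distribution shifts. Here the instruments are constructed to be almost uncorrelated with the regressors, and the term removes regularization bias. Once its score is controlled, we analyze \eqref{eq:lasso} by the argument of \citet{bickel2009}.

Our lower bounds hide many weak mediators on a random support, as in \citet{ren2015} and \citet{cai2017}. Least squares is always root-$n$ consistent in our problem, so a bound on rates would say nothing. We instead use the hidden mediators to imitate an arbitrary vector of direct effects in a ball, and then bound the variance by the van Trees inequality \citep{gill1995}.

\section{\label{sec:theory}Theoretical Results}

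\subsection{\label{sec:upper}Attaining the efficiency gain}

Fix $M\ge2$. The quantities $p$, $q$, $s$ and the correlation matrix $\Sigma_{SS}$ may depend on $n$.

\begin{assumption}\label{a:tails}
For all $u$ of the appropriate dimension, $E\exp(u^\top S_i)\le\exp(Mu^\top\Sigma_{SS}u)$, $E\exp(u^\top G_i)\le\exp(Mu^\top\Sigma_{GG}u)$ and $E\exp(u\epsilon_{1i})\le\exp(Mu^2)$.
\end{assumption}

\begin{assumption}\label{a:sparse}
The eigenvalues of $\Sigma_{GG}$ lie in $[1/M,M]$. The vector $\alpha_0$ has at most $s$ non-zero entries and $\|\alpha_0\|_2\le M$. Furthermore, $\|\Omega\|_1\le Mqs^{1/2}$.
\end{assumption}

\begin{assumption}\label{a:growth}
We have $p\ge n$, $q\le p^M$, $s\ge2$ and $s\log p=o(n)$. In the joint analysis, also $q=o(n)$ and the eigenvalues of $\Sigma_{SS}$ lie in $[1/M,M]$.
\end{assumption}

Assumption~\ref{a:tails} concerns all linear combinations, whereas the tail condition of \citet{zhou2020} is coordinatewise. The condition on $\Omega$ holds if its rows have $\ell_1$ norm at most $M$, as they assume, and also if its rows are $s$-sparse. In the marginal analysis $\Sigma_{SS}$ is unrestricted and may be singular.

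Let $\mathcal P$ be the set of laws that satisfy \eqref{eq:model} and Assumptions~\ref{a:tails} and~\ref{a:sparse} and have the given $\Sigma_{SS}$. Assumption~\ref{a:growth} is in force throughout. Results apply to both analyses unless we say otherwise.

\begin{theorem}\label{thm:upper}
Let $L$ exceed a constant depending only on $M$. There is a constant $C$, depending only on $M$ and $L$, such that
\[
\sup_{P\in\mathcal P}\Rem(\hat b,P)\le C\rho^{1/2}+o(1).
\]
If the constraint
\begin{equation}\label{eq:extra}
\max_{|J|\le s}\|U^\top G^{(J)}\|_\op^2\le Lnq+\tau^2s\log p
\end{equation}
is added to \eqref{eq:U}, the bound improves to $C\rho+o(1)$.
\end{theorem}

Constraint \eqref{eq:extra} ranges over exponentially many sets, and we use it only to identify the order of the minimax remainder. The computable estimator already has a vanishing remainder whenever $\rho\to0$. This gives Wald intervals that are valid for almost all exposures.

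\begin{corollary}\label{cor:normal}
Suppose $\rho\to0$, and let $\Phi$ be the standard normal distribution function. Uniformly over $P\in\mathcal P$ with $\min_kV_{kk}\ge1/M$,
\[
\frac1q\sum_{k=1}^q\sup_x\Bigl|P\bigl\{n^{1/2}(\hat b_k-\beta_{0k})\le xV_{kk}^{1/2}\bigr\}-\Phi(x)\Bigr|\to0 .
\]
On those laws that also satisfy \eqref{eq:V}, $V_{kk}$ may be replaced by $\hat V_{kk}$.
\end{corollary}

\subsection{\label{sec:lower}Lower bounds}

In the lower bounds, estimators may use the true $\Sigma_{SS}$ and $\Sigma_{GG}$ and unlimited computation. To compare with least squares we use
\[
\mathcal P^+=\{P\in\mathcal P:0<\tr V\le\tfrac23\tr V_\OLS\},
\]
the laws at which \eqref{eq:VOLS} promises a substantial gain.

\begin{theorem}\label{thm:lower}
Suppose $s\le p^{c_0}$ for a constant $c_0<1/2$. There is a constant $c>0$, depending only on $M$ and $c_0$, such that the following hold.
\begin{itemize}
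\item[(a)] $\inf_b\sup_{P\in\mathcal P}\Rem(b,P)\ge c\rho-o(1)$.
\item[(b)] $\inf_b\sup_{P\in\mathcal P}\{\Risk(b,P)-\tr V/q\}\ge c\rho-o(1)$.
\item[(c)] If $\sum_{k>\varepsilon N}\lambda_k=o(q)$ for every $\varepsilon>0$, then
\begin{equation}\label{eq:nogain}
\liminf_{n\to\infty}\ \inf_b\sup_{P\in\mathcal P^+}\frac{\Risk(b,P)}{\tr V_\OLS/q}\ge1 .
\end{equation}
\end{itemize}
Parts (a) and (b) remain true if $\mathcal P$ is restricted to Gaussian laws with $\Sigma_{GG}=I_p$ in which every row of $\Omega$ has fewer than $s$ non-zero entries and $\ell_1$ norm at most a constant depending on $M$ and $c_0$.
\end{theorem}

The last sentence shows that the obstruction is present under the matrix sparsity conditions of \citet{zhou2020}, so it does not arise from our weakening them. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
c\rho-o(1)\le\inf_b\sup_{P\in\mathcal P}\Rem(b,P)\le C\rho+o(1).
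\]
Since $\tr V/q$ is bounded on $\mathcal P$, they also give the following, by \eqref{eq:mink}.

\begin{corollary}\label{cor:iff}
If $s\le p^{c_0}$ with $c_0<1/2$, the following are equivalent: (i) $\rho\to0$; (ii) some estimator has $\Rem(b,P)\to0$ uniformly on $\mathcal P$; (iii) some estimator has $\Risk(b,P)\le\tr V/q+o(1)$ uniformly on $\mathcal P$. When they hold, $\hat b$ has both properties.
\end{corollary}

When $q$ is much larger than $n$, a small risk can sometimes be obtained merely by shrinking to zero. Property (ii) cannot be obtained in this way, and it is the one that supports inference. Table~\ref{tab:examples} evaluates the criterion. Its first two rows follow from $\min(N,q)\le K_N(\Sigma_{SS})\le\lambda_1N$. In its last row the effective rank $q/\lambda_1$ is only of order $\log q$, so the threshold is not determined by the effective rank.

\begin{table}[h]
\centering
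\begin{tabular}{ll}
\hline
Exposures & Condition for $\rho\to0$\\
\hline
Fixed $q$ & $s\log p=o(n^{1/2})$\\
Bounded $\lambda_1$ & $s\log p=o\{(nq)^{1/2}\}$\\
$q'$ uncorrelated blocks of equal size & $s\log p=o\{(nq')^{1/2}\}$\\
One dominant factor, $\lambda_1\asymp q$ & $s\log p=o(n^{1/2})$\\
$\lambda_k$ proportional to $1/k$, with $q\to\infty$ & $\log(1+N)=o(\log q)$\\
\hline
\end{tabular}
\caption{\label{tab:examples}The threshold for several correlation structures. In the third row, exposures in the same block have a common fixed positive correlation.}
\end{table}

\subsection{\label{sec:separate}One exposure at a time}

Call an estimator \emph{separable} if its $k$th coordinate depends only on $Y$, $G$ and the $k$th column of $S$. The genome-wide analysis of \citet{zhou2020} is of this type, as is any other single-exposure method applied to each exposure in turn.

\begin{theorem}\label{thm:separate}
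Consider the marginal analysis with $\Sigma_{SS}=I_q$, and suppose $s\le p^{c_0}$ with $c_0<1/2$. There is a constant $c>0$ such that every separable estimator satisfies
\[
\sup_{P\in\mathcal P}\Rem(b,P)\ge c\min\Bigl(1,\ N,\ \frac{s\log p}{q}\Bigr)-o(1).
\]
If $s\log p/\max(n^{1/2},q)\to\infty$, then \eqref{eq:nogain} holds with the infimum taken over separable estimators.
\end{theorem}

Thus in the range
\[
\max(n^{1/2},q)\ll s\log p\ll(nq)^{1/2},
\]
our estimator attains $V$ uniformly, while no separable estimator can guarantee less than $V_\OLS$. The laws in the proof are Gaussian, so the exposures are mutually independent. They inform one another because their biases arise from the same undetected mediators.

\subsection{\label{sec:mis}Protection against misspecification}

\citet{zhou2020} caution that their gain depends on the model being correct. With many exposures, a standard hold-out argument insures against this in terms of risk. It is in the spirit of \citet{green1991}, who combined an unbiased estimator with a possibly biased one. The next result concerns the marginal total effects $\Sigma_{SY}=E(S_iY_i)$, which equal $\beta_0$ under \eqref{eq:model}.

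\begin{proposition}\label{p:safe}
Assume only that $S_i$ satisfies Assumption~\ref{a:tails}, that $EY_i^4$ is bounded, and that $\lambda_1/q\to0$. Hold out $n_0=\lceil n(\lambda_1/q)^{1/2}\rceil$ subjects, and let $b_0$ be their average of $S_iY_i$. Let $b_1$ and $b_2$ be computed from the other subjects, and let $b^*$ be the point nearest to $b_0$ in the affine span of $b_1$ and $b_2$. Then
\[
\frac nqE\|b^*-\Sigma_{SY}\|_2^2\le\min_{j=1,2}\frac nqE\|b_j-\Sigma_{SY}\|_2^2+o(1).
\]
\end{proposition}

Here $n_0=o(n)$. Taking $b_1$ to be our estimator and $b_2$ to be least squares keeps the risk at most $\tr V/q+o(1)$ on $\mathcal P$ when $\rho\to0$. The combination is never asymptotically worse than $b_2$, even if $\alpha_0$ is dense or direct effects are present.

\section{\label{sec:implementation}Implementation}

Problem \eqref{eq:U} is a bounded, strictly feasible semi-definite program of size polynomial in $n$, $p$ and $q$. Problem \eqref{eq:lasso} is an ordinary lasso after appending the $q$ rows $\kappa^{1/2}\hat U^\top(Y,G)$ to the data. Thus $\hat b$ can be computed to any fixed precision in polynomial time. It does not use the population matrix $\Sigma_{SS}$.

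The sparsity bound enters only through $\tau$, and the proof uses only the two inequalities \eqref{eq:tau} about $\tau$. If $\lambda_1\le M$ and $N\le q$, the choice $\tau^2=LM(n+q)$ satisfies both and requires no knowledge of $s$. We have not optimized the constant $L$, and we report no numerical study.

\section{\label{sec:dis}Discussion}

The condition $s\log p=o(n^{1/2})$ says that $N$ tends to zero. Our results give $N$ a meaning when it is large. Up to constants, it counts the directions in the space of exposures along which the gain from complete mediation must be given up.

The guarantees are averages over exposures. They do not identify the exceptional exposures, and they do not justify Bonferroni thresholds. The reweighting in \eqref{eq:lasso} relies on complete mediation, because unrestricted direct effects would absorb the moments being reweighted. Our lower bounds do not cover $s\ge p^{1/2}$. We have also not determined whether a polynomial-time estimator can attain the remainder $C\rho$ in place of $C\rho^{1/2}$, although this does not affect the threshold.

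\appendix

\section{\label{sec:proofs}Proofs of theorems}

Throughout, $n$ is large, and $o(\cdot)$ terms are uniform over the laws and estimators considered. Constants depend only on $M$ in Section~\ref{sec:design}, also on $L$ in Section~\ref{sec:pf_upper}, and also on $c_0$ in Section~\ref{sec:pf_lower}.

We use three standard facts \citep[Sections 2.7, 2.8, 4.2 and 4.6]{vershynin2018}.
\begin{itemize}
\item A product of two sub-Gaussian variables is sub-exponential. A sum of $n$ independent centered variables with sub-exponential norm at most one has $L_r$ norm at most $C(nr)^{1/2}$ for $1\le r\le n$, by Bernstein's inequality.
\item The unit sphere of $\mathbb R^l$ has a $1/2$-net of at most $5^l$ points. The operator norm of a matrix is at most twice the largest norm of its images of the net.
\item For an $l$-dimensional vector with bounded sub-Gaussian norm and $l+y\le n$, the sample second moment matrix is within $C\{(l+y)/n\}^{1/2}$ of its mean in operator norm, with probability at least $1-2e^{-y}$.
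\end{itemize}
Also, sorting the entries of $x\in\mathbb R^p$ by size and cutting them into blocks of length $s$ gives
\begin{equation}\label{eq:blocks}
x=\sum_lx_l,\qquad x_l\text{ is $s$-sparse},\qquad \sum_l\|x_l\|_2\le\|x\|_2+s^{-1/2}\|x\|_1 .
\end{equation}

\subsection{\label{sec:design}Bounds on the design}

\begin{lemma}\label{l:moment}
Let $r\ge1$ and $\Gamma\succeq0$. If a random vector $x$ satisfies $(E|u^\top x|^r)^{1/r}\le(r\,u^\top\Gamma u)^{1/2}$ for all $u$, then $\|x\|_2^2\le C(\tr\Gamma+r\|\Gamma\|_\op)$ with probability at least $1-e^{-4r}$.
\end{lemma}

\begin{proof}
Let $z$ be an independent standard normal vector. A standard normal variable has $L_r$ norm at least $cr^{1/2}$. Conditioning first on $x$ and then on $z$ gives
\[
cr^{1/2}(E\|x\|_2^r)^{1/r}\le(E|z^\top x|^r)^{1/r}\le r^{1/2}(E\|\Gamma^{1/2}z\|_2^r)^{1/r}.
\]
By Gaussian concentration, $(E\|\Gamma^{1/2}z\|_2^r)^{1/r}\le(\tr\Gamma)^{1/2}+C(r\|\Gamma\|_\op)^{1/2}$. Markov's inequality completes the proof.
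\end{proof}

Let $\Pi$ be the projection onto the span of the $v_k$ with $k>\lfloor N\rfloor$, and put
\[
R=U^*\Pi,\qquad\Gamma=\Pi\Sigma_{SS}\Pi,\qquad\lambda_*=\|\Gamma\|_\op,\qquad\bar\rho=\rho+N/n .
\]
Then $\Gamma\preceq\Sigma_{SS}$, $\tr\Gamma\le q$ and $N\lambda_*\le q\rho$. Moreover $N/n=(s\log p/n)^2\to0$.

\begin{lemma}\label{l:design}
There is an event $\mathcal E$, determined by $(G,S)$ and of probability at least $1-Cp^{-2}$, on which the following hold.
\begin{itemize}
\item[(i)] $\|R\|_\op^2+\|S\Pi\|_\op^2\le C(n\lambda_*+q)$.
\item[(ii)] $\max_{|J|\le l}\|R^\top G^{(J)}\|_\op^2\le Cn(q+\lambda_*l\log p)$ for $l\in\{1,s\}$, and $\|R^\top G\|_\infty^2\le Cn\log p$.
\item[(iii)] $q\bar\rho/4\le K_N(\hat\Sigma_{SS})\le Cq\bar\rho$.
\item[(iv)] $\|\hat A-A\|_\op=o(1)$ and $\max_j\|G^{(j)}\|_2^2\le2Mn$. Also $\|Gx\|_2^2\ge n\|x\|_2^2/(2M)$ whenever $\|x\|_1\le4s^{1/2}\|x\|_2$.
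\end{itemize}
\end{lemma}

\begin{proof}
The rows of $R$ are $R_i=\Pi(S_i-\Omega G_i)$, and $E(R_iG_i^\top)=0$. Since $\Omega\Sigma_{GG}\Omega^\top\preceq\Sigma_{SS}$, Assumption~\ref{a:tails} shows that $u^\top\Pi S_i$ and $u^\top R_i$ have sub-Gaussian norm at most $C(u^\top\Gamma u)^{1/2}$.

(i) For a unit vector $x\in\mathbb R^n$, the vectors $R^\top x$ and $\Pi S^\top x$ satisfy the hypothesis of Lemma~\ref{l:moment} with matrix $C\Gamma$ and $r=n$. Take a union bound over a net, noting that $5^ne^{-4n}\le p^{-2}$.

(ii) For a unit vector $x\in\mathbb R^p$, the variable $u^\top R^\top Gx=\sum_i(u^\top R_i)(G_i^\top x)$ is a sum of independent centered terms with sub-exponential norm at most $C(u^\top\Gamma u)^{1/2}$. Hence $R^\top Gx$ satisfies the hypothesis of Lemma~\ref{l:moment} with matrix $Cn\Gamma$ and $r=l\log p\le n$. The failure probability is $p^{-4l}$, and nets for all supports of size $l$ contain at most $(5p)^l\le p^{2l}$ points. This gives the first claim. The second follows from Bernstein's inequality and a union bound, since $\Gamma_{kk}\le1$ and there are at most $p^{M+1}$ entries.

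(iii) Bernstein's inequality and a union bound give $\lambda_k/2\le v_k^\top\hat\Sigma_{SS}v_k\le2\lambda_k$ for all $k$. In \eqref{eq:kyfan}, the choice $H=\sum_{k\le q}f_kv_kv_k^\top$ gives $K_N(\hat\Sigma_{SS})\ge q\rho/2$. The matrix $\hat\Sigma_{SS}$ has rank at most $n$, so we may also take $H$ to be $N/n$ times the projection onto its range. This gives $K_N(\hat\Sigma_{SS})\ge Nq/(2n)$, and the lower bound follows. For the upper bound, $\hat\Sigma_{SS}\preceq2(I-\Pi)\hat\Sigma_{SS}(I-\Pi)+2\Pi\hat\Sigma_{SS}\Pi$. Therefore, by (i),
\[
K_N(\hat\Sigma_{SS})\le2\sum_{k\le\min(N,q)}v_k^\top\hat\Sigma_{SS}v_k+\frac{2N}n\|S\Pi\|_\op^2\le4q\rho+CN(\lambda_*+q/n)\le Cq\bar\rho .
\]

(iv) The bound on $\hat A$ follows from the third standard fact, applied to each exposure in the marginal analysis and to $S_i$ in the joint analysis. The same fact and a union bound show that every principal submatrix of $\hat\Sigma_{GG}-\Sigma_{GG}$ of size at most $2s$ has operator norm at most $C(s\log p/n)^{1/2}=o(1)$. This bounds the column norms. If $\|x\|_1\le4s^{1/2}\|x\|_2$, then \eqref{eq:blocks} gives $\sum_l\|x_l\|_2\le5\|x\|_2$, so $|x^\top(\hat\Sigma_{GG}-\Sigma_{GG})x|=o(1)\|x\|_2^2$.
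\end{proof}

\subsection{\label{sec:pf_upper}Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The weights.} Since $n\lambda_*+q\le nq\bar\rho/N$, Lemma~\ref{l:design}(iii) shows that on $\mathcal E$
\begin{equation}\label{eq:tau}
\tau^2\ge L(n\lambda_*+q)/4,\qquad N\tau^2\le Cnq\bar\rho .
\end{equation}
For large $L$, parts (i) and (ii) then show that $R$ is feasible in \eqref{eq:U} and also satisfies \eqref{eq:extra}. In either version, $\hat U$ is the Euclidean projection of $S$ onto a closed convex set containing $R$. Using $S-R=G\Omega^\top+(U^*-R)$, we obtain
\begin{align*}
\|\hat U-R\|_F^2&\le\langle S-R,\hat U-R\rangle\\
&\le\|\Omega\|_1\|(\hat U-R)^\top G\|_\infty+\tfrac12\|U^*-R\|_F^2+\tfrac12\|\hat U-R\|_F^2 .
\end{align*}
The first term is at most $2\mu Mqs^{1/2}=o(nq)$. The rows of $U^*$ have covariance at most $\Sigma_{SS}$, so $E\|U^*-R\|_F^2\le n\sum_{k\le N}\lambda_k\le nq\rho$. Hence
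\begin{equation}\label{eq:weights}
E\bigl(\|\hat U-U^*\|_F^2\,1_{\mathcal E}\bigr)\le nq\{C\rho+o(1)\}.
\end{equation}

\emph{The pilot estimate.} Let $W=I_n+\kappa\hat U\hat U^\top$, a function of $(G,S)$. On $\mathcal E$, the first two constraints in \eqref{eq:U} give
\[
\|WG^{(j)}\|_2\le\|G^{(j)}\|_2+\kappa\tau\nu\le\{(2M)^{1/2}+1\}n^{1/2}.
\]
This bound does not involve $L$, and $\epsilon_1$ is independent of $(G,S)$. For large $L$, the event $\mathcal E'=\mathcal E\cap\{\|G^\top W\epsilon_1\|_\infty\le\mu/2\}$ therefore has probability at least $1-Cp^{-2}$.

Let $J_0$ be the support of $\alpha_0$. On $\mathcal E'$, comparing the objective in \eqref{eq:lasso} at $\hat\alpha$ and at $\alpha_0$ gives
\[
\|G\Delta\|_2^2+\kappa\|\hat U^\top G\Delta\|_2^2
\le2\epsilon_1^\top WG\Delta+2\mu(\|\alpha_0\|_1-\|\hat\alpha\|_1)
\le3\mu\|\Delta_{J_0}\|_1-\mu\|\Delta_{J_0^c}\|_1 .
\]
Thus $\|\Delta\|_1\le4s^{1/2}\|\Delta\|_2$, and the right side is at most $3\mu s^{1/2}\|\Delta\|_2$. Lemma~\ref{l:design}(iv) yields $\|\Delta\|_2\le6M\mu s^{1/2}/n$, so that
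\begin{equation}\label{eq:pilot}
\|\Delta\|_2^2\le\frac{Cs\log p}n,\qquad
\|\Delta\|_1^2\le\frac{CN}{\log p},\qquad
\|G\Delta\|_2^2+\kappa\|\hat U^\top G\Delta\|_2^2\le Cs\log p .
\end{equation}

\emph{The bias.} The last inequality in \eqref{eq:pilot}, together with $\|\hat U^\top G\Delta\|_2\le\nu\|\Delta\|_1$, gives
\[
\|\hat U^\top G\Delta\|_2^2\le C\min\bigl(N^{1/2}\tau\nu,\ N\nu^2/\log p\bigr).
\]
If $\tau^2\log p\le nq$, then $\nu^2\le Cnq$, and the first expression is at most $Cnq\bar\rho^{1/2}$ by \eqref{eq:tau}. Otherwise $\nu^2\le C\tau^2\log p$, and the second is at most $CN\tau^2\le Cnq\bar\rho$. In both cases,
\begin{equation}\label{eq:bias}
\|\hat U^\top G\Delta\|_2^2\le nq\{C\rho^{1/2}+o(1)\}\quad\text{on }\mathcal E'.
\end{equation}
If \eqref{eq:extra} is imposed, then \eqref{eq:blocks}, \eqref{eq:tau} and \eqref{eq:pilot} give instead
\begin{equation}\label{eq:bias2}
\|\hat U^\top G\Delta\|_2^2\le25(Lnq+\tau^2s\log p)\|\Delta\|_2^2\le C(qs\log p+N\tau^2)\le nq\{C\rho+o(1)\}.
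\end{equation}

\emph{Conclusion.} Each $\beta_{0k}$ is the covariance of $(A^{-1}S_i)_k$ and $G_i^\top\alpha_0$, so it is bounded by a constant depending on $M$. Take $L\ge\max_k|\beta_{0k}|+1$. Also
\[
\psi_{ik}=(A^{-1}S_i)_k\epsilon_{2ik}+(A^{-1}\Omega G_i)_k\epsilon_{1i}
\]
is centered with bounded sub-exponential norm. Hence $V_{kk}\le C$ and $E\bar\psi_k^4\le Cn^{-2}$.

On $\mathcal E$ we have $\|\hat A^{-1}\|_\op\le2M$ and $\|\hat A^{-1}A-I\|_\op=o(1)$. Given $(G,S)$, the mean of $\|(U^*-\hat U)^\top\epsilon_1\|_2^2$ is $\sigma_1^2\|U^*-\hat U\|_F^2$. Write $b^\circ=b(\hat U,\hat\alpha)$. Then \eqref{eq:decomp}, \eqref{eq:weights} and \eqref{eq:bias} give
\[
\frac nqE\bigl(\|b^\circ-\beta_0-\bar\psi\|_2^2\,1_{\mathcal E'}\bigr)\le C\rho^{1/2}+o(1),
\]
and \eqref{eq:bias2} gives $C\rho+o(1)$ under \eqref{eq:extra}.

Let $\tilde\beta_k$ be $\beta_{0k}+\bar\psi_k$ truncated to $[-L,L]$. This truncation changes the value by at most $|\bar\psi_k|1(|\bar\psi_k|>1)$, whose mean square is $O(n^{-2})$. Moreover $|\hat b_k-\tilde\beta_k|$ is at most $|b^\circ_k-\beta_{0k}-\bar\psi_k|$ on $\mathcal E'$. It is at most $2L$ on the complement, which has probability $O(n^{-2})$. Both claims follow.
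\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
Take any sequence of admissible laws, and draw $k$ uniformly from $\{1,\dots,q\}$, independently of the data. Theorem~\ref{thm:upper} gives $n^{1/2}(\hat b_k-\beta_{0k}-\bar\psi_k)=o_P(1)$. For every value of $k$, the Berry--Esseen theorem shows that $n^{1/2}\bar\psi_k/V_{kk}^{1/2}$ is within $Cn^{-1/2}$ of the standard normal law in Kolmogorov distance. Thus, for each $\varepsilon>0$, the average in the corollary is at most
\[
Cn^{-1/2}+C\varepsilon+P\{n^{1/2}|\hat b_k-\beta_{0k}-\bar\psi_k|>\varepsilon\}.
\]
This proves the first claim.

The second follows in the same way once $\hat V_{kk}-V_{kk}=o_P(1)$. By \eqref{eq:pilot}, $\|G\Delta\|_2^2=o_P(n)$. Also $\hat b_k-\beta_{0k}=o_P(1)$, and in the joint analysis $\|S(\hat b-\beta_0)\|_2^2=O_P(q)=o_P(n)$. So $\hat\sigma_1^2$ and $\hat\sigma_{2k}^2$ are consistent by Chebyshev's inequality. By \eqref{eq:weights} and Lemma~\ref{l:design}(iv), the matrix $(S-\hat U)\hat A^{-1}-G\Omega^\top A^{-1}$ has squared Frobenius norm $o_P(nq)$. Its $k$th column therefore has squared norm $o_P(n)$. Finally, $\|G\Omega^\top A^{-1}e_k\|_2^2/n$ differs from its mean by $o_P(1)$.
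\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:safe}]
Let $v$ be a unit vector along $b_1-b_2$, or zero if $b_1=b_2$. By Pythagoras' theorem, $\|b^*-\Sigma_{SY}\|_2^2$ is the squared distance from $\Sigma_{SY}$ to the affine span plus $\{v^\top(b_0-\Sigma_{SY})\}^2$. The first term is at most $\min_j\|b_j-\Sigma_{SY}\|_2^2$. The vector $v$ is independent of $b_0$, and $E\{(u^\top S_i)^2Y_i^2\}\le C\lambda_1(EY_i^4)^{1/2}$ for unit $u$. So the second term has mean $O(\lambda_1/n_0)=o(q/n)$.
\end{proof}

\subsection{\label{sec:pf_lower}Lower bounds}

Put
\[
m=s-1,\qquad c_2=(1-2c_0)/16,\qquad c_1=c_2^2/4,\qquad\eta^2=c_2m\log p/n .
\]
Then $\eta\to0$, and $n\eta^4\ge c_1N$ because $m\ge s/2$. For $J\subset\{2,\dots,p\}$ with $|J|=m$, let $w_J$ be the indicator vector of $J$ divided by $m^{1/2}$. Let $B$ have columns $\lambda_k^{1/2}v_k$.

Fix $a\in\{0,1\}$. Take $g,\delta\in\mathbb R^q$, write $d=\delta/\eta$, and suppose $\|g\|_2^2+\|d\|_2^2\le1$. Define the law $P_{g,\delta,J}$ by
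\begin{align*}
Z_i&=gG_{i1}+d\,w_J^\top G_i+(I_q-gg^\top-dd^\top)^{1/2}\xi_i,\qquad S_i=BZ_i,\\
Y_i&=aG_{i1}+\eta\,w_J^\top G_i+\epsilon_{1i},
\end{align*}
where $G_i\sim N(0,I_p)$, $\xi_i\sim N(0,I_q)$ and $\epsilon_{1i}\sim N(0,1-\eta^2)$ are independent. We allow estimators to use the $Z_i$. Here $\var(Z_i)=I_q$, $\var(S_i)=\Sigma_{SS}$, and
\[
\alpha_0=ae_1+\eta w_J,\qquad\Omega=B(ge_1^\top+d\,w_J^\top).
\]
The rows of $\Omega$ are $s$-sparse with Euclidean norm at most one, so $P_{g,\delta,J}\in\mathcal P$. Let $\ell_k=\lambda_k$ in the marginal analysis and $\ell_k=1/\lambda_k$ in the joint analysis. Then
\[
\beta_0=\sum_k\ell_k^{1/2}(ag_k+\delta_k)v_k,\qquad M^{-2}\lambda_k\le\ell_k\le M^2\lambda_k .
\]

\begin{lemma}\label{l:influence}
Let $\psi_i^0=aA^{-1}S_iG_{i1}$, with average $\bar\psi^0$. If $\|g\|_2=o(1)$ and $\|Bd\|_2^2=o(q)$, then
\[
\tr V=a^2\sum_k\ell_k+o(q),\qquad\tr V_\OLS=(a^2+1)\sum_k\ell_k+o(q).
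\]
If in addition $g=0$, then $(n/q)E\|\bar\psi-\bar\psi^0\|_2^2=o(1)$.
\end{lemma}

\begin{proof}
We have $\|\delta\|_2\le\eta$ and $\|\Omega\|_F^2=\|Bg\|_2^2+\|Bd\|_2^2=o(q)$. The $k$th entry of $A(\psi_i-\psi_i^0)$ is
\[
S_{ik}(\epsilon_{2ik}-aG_{i1})+(\Omega G_i)_k\epsilon_{1i}.
\]
In both analyses the Gaussian variable $\epsilon_{2ik}-aG_{i1}$ has standard deviation at most $\eta+\|ag+\delta\|_2=o(1)$. Therefore $E\|\psi_i-\psi_i^0\|_2^2=o(q)$. Also
\[
E\|\psi_i^0\|_2^2=a^2\Bigl(\sum_k\ell_k+2\|A^{-1}Bg\|_2^2\Bigr)=a^2\sum_k\ell_k+o(q).
\]
This gives $\tr V$, and \eqref{eq:VOLS} gives $\tr V_\OLS$. If $g=0$, the vectors $\psi_i-\psi_i^0$ are centered and independent, which proves the last claim.
\end{proof}

The vector $F_i=(Z_i,G_{i1},Y_i-aG_{i1})$ has covariance
\[
\Lambda=\begin{pmatrix}I_q&g&\delta\\ g^\top&1&0\\ \delta^\top&0&1\end{pmatrix},
\]
which does not depend on $J$. Let $Q_{g,\delta}$ be the law under which $F_i\sim N(0,\Lambda)$ and $G_{i2},\dots,G_{ip}$ are standard normal, independent of each other and of $F_i$. The next lemma is the mixture argument of \citet{ren2015} and \citet{cai2017}, in the form we need.

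\begin{lemma}\label{l:mixture}
Suppose $\|g\|_2=o(1)$ and $\|\delta\|_2\le\eta^2$. The total variation distance between $Q_{g,\delta}^n$ and the average of $P_{g,\delta,J}^n$ over $J$ is $o(1)$.
\end{lemma}

\begin{proof}
Let $x_0=(d^\top,0,\eta)^\top$ and $h=x_0^\top\Lambda^{-1}x_0$. Since $\|d\|_2\le\eta$ and $\|\Lambda-I\|_\op=o(1)$, we have $h\le4\eta^2\le1/2$. Under $P_{g,\delta,J}$, the mediators other than the first depend on $F_i$ only through the correlation $h^{1/2}$ between the standard normal variables $w_J^\top G_i$ and $h^{-1/2}x_0^\top\Lambda^{-1}F_i$. By Mehler's formula, the likelihood ratio of one observation with respect to $Q_{g,\delta}$ is
\[
\mathcal L_J=\sum_{l\ge0}h^{l/2}H_l(w_J^\top G_i)H_l(h^{-1/2}x_0^\top\Lambda^{-1}F_i),
\]
where the $H_l$ are the orthonormal Hermite polynomials. Hence
\[
E_Q(\mathcal L_J\mathcal L_{J'})=(1-h\,w_J^\top w_{J'})^{-1}\le\exp(2h|J\cap J'|/m).
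\]
For independent uniform $J$ and $J'$, the overlap is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $m$ and $m/(p-1)$ \citep[Theorem~4]{hoeffding1963}. Since $2nh/m\le8c_2\log p$, the chi-squared divergence of the mixture from $Q_{g,\delta}^n$ is at most
\[
\exp\{m^2p^{8c_2}/(p-1)\}-1\le\exp\{2p^{-(1-2c_0)/2}\}-1=o(1).\qedhere
\]
\end{proof}

Fix $T\ge1$ and numbers $u_k,t_k\in[0,T]$. We use the prior under which $J$ is uniform and
\[
g_k=(u_k/n)^{1/2}\zeta_k,\qquad\delta_k=(t_k/n)^{1/2}\zeta_k',
\]
where $J$ and all the $\zeta_k,\zeta'_k$ are independent. The latter have density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

\begin{lemma}\label{l:bayes}
Suppose $\sum_ku_k=o(n)$ and $\sum_kt_k\le c_1N$. Let $\mathcal A$ be a set of parameters of prior probability $1-o(1)$. Every estimator satisfies
\[
\sup_{\mathcal A}\Risk(b,P_{g,\delta,J})\ge\frac1q\sum_k\ell_k\Bigl(\frac{a^2u_k}{u_k+\pi^2}+\frac{t_k}{t_k+\pi^2}\Bigr)-o(1).
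\]
\end{lemma}

\begin{proof}
On the support of the prior, $\|g\|_2=o(1)$ and $\|\delta\|_2^2\le c_1N/n\le\eta^4$. So the laws are well defined and Lemma~\ref{l:mixture} applies.

Let $\theta_k=ag_k+\delta_k$. For $\ell_k>0$, let $\hat\theta_k$ be $\ell_k^{-1/2}v_k^\top b$ truncated at $\pm2(T/n)^{1/2}$. Then
\[
\|b-\beta_0\|_2^2\ge\sum_{k:\ell_k>0}\ell_k(\hat\theta_k-\theta_k)^2,\qquad n(\hat\theta_k-\theta_k)^2\le16T .
\]
Because this loss is bounded, its prior expectation changes by $o(1)$ if we discard the complement of $\mathcal A$. By Lemma~\ref{l:mixture}, it also changes by $o(1)$ if the data are drawn from $Q_{g,\delta}^n$.

Under $Q_{g,\delta}^n$, the Fisher information in a direction that changes $\Lambda$ at rate $\dot\Lambda$ is
\[
\frac n2\tr(\Lambda^{-1}\dot\Lambda\Lambda^{-1}\dot\Lambda)\le\frac n2\{1+o(1)\}\|\dot\Lambda\|_F^2 .
\]
The information matrix for $(g_k,\delta_k)$ is therefore at most $n\{1+o(1)\}I_2$. The van Trees inequality \citep{gill1995} bounds the Bayes mean squared error of a linear function $z^\top\vartheta$ from below by $z^\top(\mathcal I+\mathcal I_0)^{-1}z$. Here $\mathcal I$ is the prior mean of the information and $\mathcal I_0$ is the information of the prior. Apply it conditionally on the other coordinates, with $z=(a,1)^\top$ and $\mathcal I_0=\pi^2n\,\mathrm{diag}(1/u_k,1/t_k)$, omitting a coordinate whose prior is degenerate. This gives
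\[
nE(\hat\theta_k-\theta_k)^2\ge\frac{a^2u_k}{u_k+\pi^2}+\frac{t_k}{t_k+\pi^2}-o(1),
\]
uniformly in $k$. Multiply by $\ell_k/q$ and sum, using $\sum_k\ell_k\le M^2q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under the priors of Lemma~\ref{l:bayes}, $\|Bd\|_2^2\le q\eta^2$, so Lemma~\ref{l:influence} applies.

For (a) and (b), take $u_k=0$ and $t_k=c_1f_k\le1$. The main term in Lemma~\ref{l:bayes} is then at least
\[
\frac{c_1}{M^2(1+\pi^2)q}\sum_kf_k\lambda_k=c\rho .
\]
For (a), take $a=1$ and apply the lemma to $b-\bar\psi^0$, which is an estimator. By Lemma~\ref{l:influence},
\[
\Rem(b,P)^{1/2}\ge\Risk(b-\bar\psi^0,P)^{1/2}-o(1),
\]
and (a) follows. For (b), take $a=0$, so that $\tr V=o(q)$.

Under these priors, row $k$ of $\Omega$ has at most $m$ non-zero entries and $\ell_1$ norm $m^{1/2}|(B\delta)_k|/\eta$. The rows of $B$ are unit vectors, and the entries of $\delta$ are independent, symmetric and bounded by $n^{-1/2}$. Hoeffding's inequality and $q\le p^M$ give $\|B\delta\|_\infty\le C(\log p/n)^{1/2}$ with prior probability $1-o(1)$. On this set all the row norms are at most $Cc_2^{-1/2}$. Taking it as $\mathcal A$ proves the last sentence of the theorem.

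For (c), take $a=1$ and $u_k=t_k=T\,1(k\le c_1N/T)$. These are admissible because $N=o(n)$. By hypothesis, the remaining indices contribute $o(q)$ to $\sum_k\ell_k$. Lemma~\ref{l:influence} shows that $\tr V_\OLS=2\sum_k\ell_k+o(q)$ and $\tr V/\tr V_\OLS\to1/2$, so these laws lie in $\mathcal P^+$. By Lemma~\ref{l:bayes}, the left side of \eqref{eq:nogain} is at least $T/(T+\pi^2)$. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separate}]
Take $B=I_q$ and $a=1$. Use the prior with $u_k=u$ and $t_k=t$ for all $k$, where $u,t\le T$, $qu=o(n)$ and
\[
t\le c_1\min(N,\ s\log p/q).
\]
On its support $\|g\|_2=o(1)$ and
\[
\|d\|_2^2\le\frac{qt}{n\eta^2}\le\frac{c_1s}{c_2m}\le\frac12,
\]
so the laws are well defined. Also $|d_k|\le\eta$ for each $k$, so $\|d\|_2^2=o(q)$ and Lemma~\ref{l:influence} applies.

The sum of the $t_k$ may now exceed $c_1N$. However, under $P_{g,\delta,J}$ the law of $(Y_i,G_i,S_{ik})$ is the member of the same family with one exposure and parameters $(g_k,\delta_k,J)$, since both are Gaussian with the same covariance. The $k$th coordinate of a separable estimator uses only these data, and $t\le c_1N$. The proof of Lemma~\ref{l:bayes} with one exposure therefore bounds the prior mean of $nE(b_k-\beta_{0k})^2$ from below by
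\[
\frac u{u+\pi^2}+\frac t{t+\pi^2}-o(1),
\]
with the same $o(1)$ for every $k$. Averaging over $k$ gives the same bound for the prior mean of $\Risk(b,P)$.

For the first claim, take $u=0$ and $t=c_1\min(1,N,s\log p/q)$. Apply the bound to $b-\bar\psi^0$, which is separable, and conclude as in Theorem~\ref{thm:lower}(a). For the second claim, the hypothesis gives $N\to\infty$, $s\log p/q\to\infty$ and $q=o(n)$. So $u=t=T$ is admissible for every fixed $T$, and we conclude as in Theorem~\ref{thm:lower}(c).
\end{proof}

\end{document}
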